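\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pol}{\mathcal P}
\newcommand{\Err}{\mathcal E}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\dist}{\operatorname{dist}}

\title{Sharp Convergence Rates of the Stochastic Galerkin Method for
Box-Constrained Elliptic Optimal Control Problems with Random Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study polynomial chaos approximation of an elliptic optimal control problem
with random diffusion and a random, box-constrained control in dimension
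$d\in\{2,3\}$. The constraints destroy analyticity in the parameters, and
stability theory gives only first-order convergence in the polynomial degree
$P$. We prove that, for almost every smooth target and with no hypothesis on
the active set, the dual stochastic Galerkin method converges at the rate
$P^{-(d+3)/2}$, up to logarithms. This holds for the state, the adjoint and the
control, and for every positive quadrature rule of exactness $2P$. The exponent
is sharp whenever the topology of the active set changes with the parameter.
It improves to $7/2$, which is again sharp, when the switching is transversal
for all parameters. Next, we bound the error of every sparse Legendre expansion
from below. For infinitely many globally supported modes and almost every
target for which the control switches, best $n$-term approximation has no
algebraic rate, however fast the modes decay.
\end{abstract}

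\section{Introduction}\label{sec:intro}

The stochastic Galerkin (SG) method is a standard discretization of partial
differential equations with random coefficients and of the associated optimal
control problems. Its justification is the analytic dependence of the solution
on the random parameters. Analyticity gives exponential convergence in the
polynomial degree $P$~\cite{BTZ}, and algebraic rates for sparse expansions in
infinitely many parameters~\cite{CDS}. Kunoth and Schwab~\cite{KS} extended
the latter theory to control problems without inequality constraints.
Pointwise bounds on a random control raise three difficulties. First, the
control has a kink on a switching set that moves with the parameter, and
stability theory yields only Lipschitz dependence, hence an error $O(P^{-1})$.
Second, one cannot simply assume that the adjoint crosses the bounds
transversally, as is customary for deterministic problems. Transversality
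fails whenever a component of the active set appears or two components merge,
and such events survive small changes of the data. Third, the projection onto
the box is evaluated by quadrature, whose nodes may fall on these events.

A priori estimates for SG discretizations with control constraints are given
in~\cite{Shen} and, for deterministic controls, in~\cite{Sun,WY}. For random
obstacle problems, Forster and Kornhuber~\cite{FK} study polynomial chaos, and
Zhu, Wang and Han~\cite{ZWH} prove first-order convergence with piecewise
linear functions of the parameters. Adcock, Griebel and Maier~\cite{AGM} show
that no algebraic rate holds uniformly over all Lipschitz operators on a
Gaussian space. That worst-case result does not decide the question for a
given equation. To our knowledge, the order of polynomial chaos approximation
for a random, pointwise constrained control has not been determined.

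Our starting point is the method of Li, Onwunta and Wang~\cite{LOW}. They use
Fenchel duality to reduce the problem to a strongly monotone equation for the
adjoint. The state and the adjoint are expanded in polynomials, whereas the
control is recovered by projection, in the spirit of variational
discretization~\cite{Hinze}. They develop a preconditioned semismooth Newton
solver and observe iteration counts that stay bounded as the stochastic space
grows. The accuracy that a given stochastic space delivers is not analyzed.

In this paper, we determine that accuracy. For almost every target, we prove
that the stochastic discretization error of this method is
\[
 O\bigl(P^{-(d+3)/2}(\log P)^{9/2}\bigr),\qquad d\in\{2,3\},
\]
with no assumption on the active set (Theorem~\ref{thm:upper}). Thus the order
\emph{increases} with the spatial dimension, and it exceeds by $d/2$ the order
$3/2$ that limits polynomial expansions of the control itself. No larger
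exponent is possible when the active set changes its topology
(Theorem~\ref{thm:sharp}). If the switching is transversal for all parameters,
the exact order is $7/2$ (Corollary~\ref{cor:regular}). We also show that
adaptive selection of polynomials cannot remove the curse of dimensionality.
With infinitely many modes that vanish only on null sets, almost every target
obeys an alternative: either the optimality system is linear, or the Legendre
coefficients of the solution belong to no $\ell^s$ with $s<2$
(Theorem~\ref{thm:sparse}). No lower bound on the size of the modes is needed.

The upper bound is obtained without differentiating the solution in the
parameters. We compare it with the solution of a smoothed dual equation, which
is holomorphic in a thin neighbourhood of the parameter domain, and estimate
the consistency error on average over the target. Several ingredients are
borrowed. Kernels with vanishing moments are a classical remedy for nonsmooth
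data~\cite{KTW}, and the removal of kinks by integration is known from
quadrature~\cite{GKS}. Our genericity arguments use the proof of Bulinskaya's
lemma in~\cite{AAL}. The singularities behind the exponent $(d+3)/2$ are those
of van Hove~\cite{vH}. The spreading of the spectrum of $e^{i\omega\Theta}$ for
a curved phase $\Theta$ is classical for Fourier series~\cite{Kahane}.

The paper proceeds as follows. Section~\ref{sec:problem} states the problem and
its dual equation, and Section~\ref{sec:generic} treats generic targets.
Section~\ref{sec:sg} proves the convergence rate, and Section~\ref{sec:sharp}
its sharpness. Section~\ref{sec:sparse} gives the lower bounds for sparse
expansions. Section~\ref{sec:conclusion} lists what remains open.

\section{Problem formulation and well-posedness}\label{sec:problem}

\subsection{The optimal control problem}

Let $D\subset\R^d$, $d\in\{2,3\}$, be a bounded Lipschitz domain. Let
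$K\in\mathbb N\cup\{\infty\}$, and let $\rho$ be the uniform probability measure
on $\Gamma=[-1,1]^K$. We write $(\cdot,\cdot)$ and $\norm\cdot$ for the inner
product and norm of $L^2=L^2(D)$. For a measure $Q$ on $\Gamma$ and a Banach
space $Z$, we set $(v,w)_Q=\int(v,w)\,dQ$ and
$\norm w_{Q,Z}^2=\int\norm w_Z^2\,dQ$.

\begin{assumption}\label{ass:data}
The coefficient satisfies
\[
 \kappa(x,\xi)=\kappa_0(x)+\sum_{j=1}^K\xi_j\kappa_j(x)\ge\kappa_->0,
 \qquad\sum_{j=0}^K\norm{\kappa_j}_{C^5(\overline D)}<\infty.
\]
The target $y_d\in Y:=C^2(\overline D)$ is deterministic, $\gamma>0$, and the
bounds $a<b$ are finite and nonzero.
\end{assumption}

This assumption holds throughout. Let $A=A_\xi=-\nabla\cdot\kappa\nabla$ and
$A_j=-\nabla\cdot\kappa_j\nabla$, with homogeneous Dirichlet conditions, and
let $S=A^{-1}$. We consider
\begin{equation}\label{eq:ocp}
 \min_{y,u}\ \frac12\norm{y-y_d}_{\rho,L^2}^2+\frac\gamma2\norm u_{\rho,L^2}^2
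 \quad\text{subject to}\quad Ay=u,\quad a\le u(x,\xi)\le b .
\end{equation}
With $\Pi$ the projection onto $[a,b]$, the unique solution is characterized
by the system~\cite{LOW}
\begin{equation}\label{eq:kkt}
 Ay=u,\qquad Ap=y_d-y,\qquad u=\Pi(q),\qquad q:=p/\gamma .
\end{equation}

\subsection{The dual equation and the switching set}

Let $X=\{w\in H_0^1(D):A_0w\in L^2\}$ with the norm $\norm{A_0w}$. The identity
\[
 A_jw=(\kappa_j/\kappa_0)A_0w-\kappa_0\nabla(\kappa_j/\kappa_0)\cdot\nabla w
\]
and its analogue for $A$ show that $A_j:X\to L^2$ is bounded and that
$A:X\to L^2$ is an isomorphism, uniformly in $\xi$. Elliptic
regularity~\cite[Chap.~8]{GT} embeds $X$ in $H^2_{\rm loc}(D)$ and in a space of
H\"older functions on $\overline D$ that vanish on $\partial D$. In particular,
$L^1(D)\subset X'$. Eliminating $y=y_d-\gamma Aq$ from \eqref{eq:kkt} gives, for
each $\xi$, the equation $F(q)=0$ in $X'$, where
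\begin{equation}\label{eq:F}
 \langle F(w),\varphi\rangle=\gamma(Aw,A\varphi)+(\Pi(w),\varphi)-(y_d,A\varphi),
 \qquad w,\varphi\in X.
\end{equation}
The map $F$ is Lipschitz and strongly monotone. For measurable $0\le V\le1$,
let $L_V:X\to X'$ be the operator of the form
$\gamma(Aw,A\varphi)+(Vw,\varphi)$. Its inverse is bounded uniformly in $V$ and
$\xi$. Let $B_R$ be the ball of radius $R$ in $Y$.

\begin{lemma}\label{lem:reg}
Let $D'\Subset D$ and $R>0$.
\begin{enumerate}
\item[(a)] For $\xi\in\Gamma$ and $y_d\in B_R$, the solution $q$ is a bounded
Lipschitz function of $(\kappa(\cdot,\xi),y_d)\in C^5\times Y$ with values in
$X\cap C^{3,3/4}(\overline{D'})$.
\item[(b)] There is $D_R\Subset D$ such that $|q|\le\frac12\min\{|a|,|b|\}$
outside $D_R$ for all such data.
\item[(c)] $\norm{L_V^{-1}f}_{C^2(\overline{D'})}\le C\norm f$, uniformly in $V$
and $\xi$.
\end{enumerate}
\end{lemma}

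\begin{proof}
Strong monotonicity gives (a) with values in $X$. This implies (b) and bounds
$u$ and its increments in $L^\infty$. Interior $W^{2,r}$ estimates bound $y$ and
its increments in $C^{1,3/4}_{\rm loc}$, and Schauder estimates for
$\gamma Aq=y_d-y$ complete (a). For (c), we write
$\gamma L_V^{-1}f=S^2(f-VL_V^{-1}f)$. The first factor $S$ maps $L^2$ into
H\"older functions, and the second maps these into $C^2_{\rm loc}$.
\end{proof}

The \emph{switching set} is $\Sigma(\xi)=\{x\in D:q(x,\xi)\in\{a,b\}\}$. We call
$\xi$ \emph{regular} if $\nabla q\ne0$ on $\Sigma(\xi)$; here and below $\nabla$
acts on $x$. By Lemma~\ref{lem:reg} and the implicit function theorem,
regularity is an open condition on the data. The homeomorphism types of the
active sets $\{q<a\}$ and $\{q>b\}$ are locally constant on the set of regular
parameters.

\section{Generic targets}\label{sec:generic}

A statement holds for \emph{almost every target} if it holds almost surely
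under each centred Gaussian measure on $Y$ with full support. We fix such a
measure and denote its expectation by $\E$. Its Cameron--Martin space
$\mathcal H$ is dense in $Y$. For linearly independent
$h_1,\dots,h_M\in\mathcal H$, we can write $y_d=y_d^\perp+\sum_it_ih_i$, where
$t\in\R^M$ is a nondegenerate Gaussian vector independent of
$y_d^\perp$~\cite{Bog}. Although $q$ is not Gaussian, its point values and
derivatives have bounded densities.

\begin{lemma}\label{lem:density}
Let $D'\Subset D$, and let $J$ be one of the maps
\[
 w\mapsto(w(x_i))_{i=1}^M,\qquad w\mapsto(w(x),\nabla w(x)),\qquad
 w\mapsto\Bigl(w(x),\nabla w(x),\frac{\nabla w(x')-\nabla w(x)}{|x'-x|}\Bigr),
\]
where the $x_i\in D$ are fixed and distinct, and $x\ne x'$ lie in $D'$. Then
$Jq(\cdot,\xi)$ has a density that is bounded uniformly in $\xi$, $x$ and $x'$.
\end{lemma}

\begin{proof}
Let $M$ be the number of components of $J$. The maps $J$ are uniformly bounded
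on $C^2(\overline{D''})$ for some $D''\Subset D$. Given $\varepsilon>0$, there
are $w_i\in C_c^\infty(D)$ with $Jw_i=e_i$ and $\norm{w_i}\le\varepsilon$, whose
supports and $C^5$ norms are controlled uniformly in $x,x'$. For the third map,
fix a small $\sigma$. If $|x-x'|\le\sigma$, we cut off a quadratic polynomial
outside $B(x,2\sigma)$; otherwise we cut off two affine functions within
distance $\sigma/3$ of $x$ and $x'$. The polynomials have bounded coefficients,
so $\norm{w_i}\le C\sigma^{d/2}$. The other two maps are treated in the same way.

The functions $\gamma A_\xi w_i$ form a precompact subset of $Y$. We can thus
choose $h_i$ with $\norm{h_i-\gamma A_\xi w_i}_Y\le\varepsilon$ from one finite
subset of $\mathcal H$. Then $\tilde w_i=Sh_i/\gamma$ differs from $w_i$ by
$O(\varepsilon)$ in $L^2\cap C^2(\overline{D''})$. Suppose that two targets
differ by $\sum_it_ih_i$, and put $\tilde w=\sum_it_i\tilde w_i$. Their solutions
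satisfy $\Pi(q')-\Pi(q)=V(q'-q)$ with $0\le V\le1$, so \eqref{eq:F} gives
$q'-q=\tilde w-L_V^{-1}(V\tilde w)$. By Lemma~\ref{lem:reg}(c), for small
$\varepsilon$,
\begin{equation}\label{eq:expanding}
 |J(q'-q)-t|\le C\varepsilon|t|\le|t|/2 .
\end{equation}
Hence the $h_i$ are independent, and for fixed $y_d^\perp$ the map
$t\mapsto Jq$ has a $2$-Lipschitz inverse. The preimage of a Borel set $N$ has
measure at most $2^M|N|$. Only finitely many Gaussian densities of $t$ occur,
which proves the claim.
\end{proof}

The next lemma and its proof follow~\cite[Prop.~2.1]{AAL}.

\begin{lemma}\label{lem:zeros}
Let $\Phi$ be a random Lipschitz map from a compact cube in $\R^k$ to $\R^m$
whose values have uniformly bounded densities. If $k<m$, then almost surely
$\Phi$ has no zero. If $k=m$, then almost surely $\Phi$ has no interior zero at
which it is differentiable with a singular Jacobian.
\end{lemma}

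\begin{proof}
By Fubini's theorem and Fatou's lemma, almost surely
\begin{equation}\label{eq:occupation}
 \liminf_{\varepsilon\to0}\varepsilon^{-m}|\{|\Phi|\le\varepsilon\}|<\infty .
\end{equation}
Near a zero, the sublevel set has measure at least $c\varepsilon^k$. Near a
singular zero, it contains a cylinder of radius $c\varepsilon$ and length
$M\varepsilon$, for any $M$ once $\varepsilon$ is small. Both alternatives
contradict \eqref{eq:occupation}.
\end{proof}

\begin{corollary}\label{cor:generic}
Each fixed $\xi$ is regular for almost every target. If $K<\infty$, then for
almost every target
\begin{equation}\label{eq:strict}
 \lim_{t\downarrow0}\ \sup_{\xi\in\Gamma}
 \bigl|\{x:\dist(q(x,\xi),\{a,b\})\le t\}\bigr|=0 .
\end{equation}
\end{corollary}

\begin{proof}
Let $\ell\in\{a,b\}$. The first claim follows from Lemmas~\ref{lem:density}
and~\ref{lem:zeros} for $x\mapsto(q-\ell,\nabla q)$. For the second, we apply
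them to $\xi\mapsto(q(x_i,\xi)-\ell)_{i=1}^{K+1}$. By Fubini's theorem, almost
surely the tuples $(x_i)$ for which this map has a zero form a null set in
$D^{K+1}$. That set contains $\{q(\cdot,\xi)=\ell\}^{K+1}$ for every $\xi$.
Hence $|\Sigma(\xi)|=0$ for all $\xi$, and \eqref{eq:strict} follows from the
compactness of $\Gamma$ and the continuity of $\xi\mapsto q\in L^\infty$.
\end{proof}

\section{Stochastic Galerkin discretization and its convergence}\label{sec:sg}

In this section and the next, $K<\infty$, and constants may depend on $K$.

\subsection{The discrete problem}

Let $\Pol_P$ be the polynomials of total degree at most $P\ge2$, and $\pi_P$
the $L^2_\rho$ projection onto them. A probability measure $Q$ on $\Gamma$ is
\emph{admissible} if it integrates $\Pol_{2P}$ exactly. Examples are $\rho$
itself and the tensor Gauss rule with $P+1$ nodes per direction. The method
of~\cite{LOW}, with the spatial variable kept continuous, seeks
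$y_P,p_P\in\Pol_P\otimes H_0^1(D)$ such that
\begin{equation}\label{eq:sg}
 (\kappa\nabla y_P,\nabla w)_\rho=(u_P,w)_Q,\qquad
 (\kappa\nabla p_P,\nabla w)_\rho=(y_d-y_P,w)_\rho,\qquad u_P=\Pi(p_P/\gamma),
\end{equation}
for all $w\in\Pol_P\otimes H_0^1(D)$. We measure the error by
\[
 \Err_P=\norm{y-y_P}_{\rho,L^2}+\norm{p-p_P}_{\rho,X}+\norm{u-u_P}_{\rho,L^\infty}.
\]

\begin{lemma}[Quasi-optimality]\label{lem:cea}
For admissible $Q$, problem \eqref{eq:sg} has a unique solution, and
$\Err_P\le C\norm{q-\tilde q}_{\rho+Q,X}$ for all
$\tilde q\in\Pol_{P-2}\otimes X$. The constant does not depend on $P$ or $Q$.
\end{lemma}

\begin{proof}
We first show that $\mathcal A=\pi_PA$ maps $\Pol_P\otimes X$ onto
$\Pol_P\otimes L^2$ with a uniformly bounded inverse. This is a continuous
counterpart of the graph-norm equivalence in~\cite{LOW}. Let $\mathsf M(x)$ be
the Galerkin matrix of $\kappa(x,\cdot)/\kappa_0(x)$ in an orthonormal basis.
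The operator norms of $\mathsf M^{-1}$ and $\nabla\mathsf M$ are bounded
independently of $P$. The coefficient vector of the weak solution of
$\mathcal Aw=f$ satisfies
\[
 A_0\mathbf w=\mathsf M^{-1}\Bigl(\mathbf f+\kappa_0\sum_i
 \partial_{x_i}\mathsf M\,\partial_{x_i}\mathbf w\Bigr),
\]
so the energy estimate gives $\norm w_{\rho,X}\le C\norm f_{\rho,L^2}$.

With $q_P=p_P/\gamma$ and $y_P=y_d-\gamma\mathcal Aq_P$, problem \eqref{eq:sg}
is therefore equivalent to
\[
 \gamma(\mathcal Aq_P,\mathcal Aw)_\rho+(\Pi(q_P),w)_Q=(y_d,\mathcal Aw)_\rho,
 \qquad w\in\Pol_P\otimes X .
\]
This equation is strongly monotone and has a unique solution. Put
$e=q_P-\tilde q$ and $\tilde y=y_d-\gamma A\tilde q\in\Pol_{P-1}\otimes L^2$.
Exactness gives $(\tilde y,\mathcal Ae)_\rho=(\tilde y,Ae)_Q$ and
$\norm e_{Q,X}=\norm e_{\rho,X}$. We test with $e$ and use the monotonicity of
$\Pi$ and $F(q)=0$ to obtain
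\[
 \gamma\norm{\mathcal Ae}_{\rho,L^2}^2\le(\tilde y,Ae)_Q-(\Pi(\tilde q),e)_Q
 =\int\langle F(q)-F(\tilde q),e\rangle\,dQ
 \le C\norm{q-\tilde q}_{Q,X}\norm e_{\rho,X}.
\]
Thus $\norm e_{\rho,X}\le C\norm{q-\tilde q}_{Q,X}$. The claim follows from
$y-y_P=\gamma\mathcal Ae-\gamma A(q-\tilde q)$ and $X\subset L^\infty$.
\end{proof}

\subsection{A smoothed dual equation}

The smoothing introduced next serves only the analysis. The kernel
$\Psi(r)=\frac12(3-r^2)(2\pi)^{-1/2}e^{-r^2/2}$ has unit mass and vanishing
moments of orders $1,2,3$. For $0<\delta\le\frac12$, define the entire function
$\Pi_\delta$ by
\[
 \Pi_\delta(s)=\int_\R\Pi(s-\delta r)\Psi(r)\,dr\qquad(s\in\R).
\]
Let $E$ be the second primitive of $s_+-\int(s-r)_+\Psi(r)\,dr$ that decays at
$-\infty$. By the moment conditions it also decays at $+\infty$, and
$|E|+|E'|+|E''|\le Ce^{-|s|}$. Since $\Pi(s)=a+(s-a)_+-(s-b)_+$,
\begin{equation}\label{eq:defect}
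 \Pi(s)-\Pi_\delta(s)=\delta E''\Bigl(\frac{s-a}\delta\Bigr)
 -\delta E''\Bigl(\frac{s-b}\delta\Bigr).
\end{equation}
The consistency error and its local maximum are
\[
 \eta_\delta(\xi)=\norm{\Pi(q(\xi))-\Pi_\delta(q(\xi))}_{X'},\qquad
 \eta_\delta^*(\xi)=\sup_{\xi'\in\Gamma,\ |\xi'-\xi|\le\delta}\eta_\delta(\xi').
\]
The following estimate is the source of the exponent $(d+3)/2$.

\begin{lemma}[Consistency]\label{lem:consistency}
For every $R>0$, uniformly in $\xi$,
\[
 \E\bigl[\mathbf 1_{B_R}\,\eta^*_\delta(\xi)^2\bigr]\le C\delta^{d+3}|\log\delta| .
\]
For a target at which all parameters are regular,
$\sup_\xi\eta_\delta(\xi)\le C\delta^{7/2}$.
\end{lemma}

\begin{proof}
Let $y_d\in B_R$, and fix a smooth $D'$ with $D_R\Subset D'\Subset D$. Outside
$D_R$, the function \eqref{eq:defect} evaluated at $q$ is $O(e^{-c/\delta})$.
After multiplying by a cutoff, it suffices to test each of its two terms with
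$\varphi\in H_0^2(D')$ of norm one. For $\ell\in\{a,b\}$, put
\[
 s=\frac{q-\ell}\delta,\qquad\theta=e^{-|s|},\qquad
 g=(|\nabla q|^2+\delta)^{1/2},\qquad\mathbf n=\frac{\nabla q}{g^2},\qquad
 T\varphi=\nabla\cdot(\mathbf n\varphi).
\]
Lemma~\ref{lem:reg} gives $g\le C$, $|\nabla g|\le C$ and
$|D^k\mathbf n|\le Cg^{-1-k}$ for $k\le2$. For $f\in C^1(\R)$, we have
$f'(s)=\delta\,\mathbf n\cdot\nabla[f(s)]+\delta g^{-2}f'(s)$, and hence
\[
 \int f'(s)\varphi=\delta\int\bigl(f'(s)g^{-2}\varphi-f(s)T\varphi\bigr).
\]
Two applications of this identity yield
\[
 \int E''(s)\varphi=\delta^2\int\bigl(E''(s)g^{-4}\varphi-E'(s)T(g^{-2}\varphi)
 -E'(s)g^{-2}T\varphi+E(s)T^2\varphi\bigr).
\]
The last integrand is at most
$C\theta(g^{-2}|D^2\varphi|+g^{-3}|\nabla\varphi|+g^{-4}|\varphi|)$ in modulus.
We use $H^2\subset W^{1,4}\cap L^\infty$ and the H\"older inequality
$\norm{\theta g^{-3}}_{L^{4/3}}^2\le\norm{\theta g^{-2}}_{L^2}\norm{\theta g^{-4}}_{L^1}$
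to conclude that
\begin{equation}\label{eq:majorant}
 \eta_\delta(\xi)\le Ce^{-c/\delta}+C\delta^3\sum_{\ell\in\{a,b\}}
 \bigl(\norm{\theta g^{-2}}_{L^2(D')}+\norm{\theta g^{-4}}_{L^1(D')}\bigr).
\end{equation}
Moving $\xi$ by at most $\delta$ changes $q$ by $O(\delta)$ in
$C^1(\overline{D'})$, and thus changes $\theta$ and $g$ by bounded factors.
So \eqref{eq:majorant} also holds for $\eta^*_\delta(\xi)$.

Since $d\le3$, we have
$\int_{\R^d}(|z|^2+\delta)^{-2}dz=C\delta^{d/2-2}$. Lemma~\ref{lem:density}
therefore gives
\[
 \E\bigl[\theta(x)^2g(x)^{-4}\bigr]\le C\delta^{d/2-1}\le C\delta^{d-3}.
\]
For the second norm, let $r=|x-x'|$. On $B_R$, the difference quotient in
Lemma~\ref{lem:density} is bounded, so
\begin{align*}
 \E\bigl[\mathbf 1_{B_R}\theta(x)g(x)^{-4}g(x')^{-4}\bigr]
 &\le C\delta\int_{\R^d}\int_{|z'|\le C}
 \frac{dz'\,dz}{(|z|^2+\delta)^2(|z+rz'|^2+\delta)^2}\\
 &\le C\delta^{d-3}\min\{\delta^{-d/2},r^{-d}\}.
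\end{align*}
Integration over $x,x'\in D'$ gives $C\delta^{d-3}|\log\delta|$. This proves the
first claim.

If all parameters are regular, compactness gives $c>0$ such that
$|\nabla q|\ge c$ wherever $|q-\ell|\le c$. Then
$|\{|q-\ell|\le t\}|\le Ct$, and the two norms in \eqref{eq:majorant} are
$O(\delta^{1/2})$ and $O(\delta)$.
\end{proof}

The function $\Pi_\delta$ is not monotone. It fails to be so, to leading order,
only near the bounds, which \eqref{eq:strict} makes harmless.

\begin{lemma}[Holomorphic approximation]\label{lem:holo}
Suppose that \eqref{eq:strict} holds. There are $c,\delta_0>0$ such that, for
$\delta\le\delta_0$, there is a holomorphic map $q_\delta$ from
$\{\zeta\in\mathbb C^K:\dist(\zeta,\Gamma)<c\delta\}$ to the complexification of
$X$ that is bounded uniformly in $\delta$, real on $\Gamma$, and satisfies
$\norm{q_\delta(\xi)-q(\xi)}_X\le C\eta_\delta(\xi)$ for $\xi\in\Gamma$.
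\end{lemma}

\begin{proof}
Let $F_\delta(w,\zeta)$ be \eqref{eq:F} with $\Pi_\delta$ and $A_\zeta$ in place
of $\Pi$ and $A$, and with bilinear pairings. Choose $r>0$ such that
$r\norm w_{L^\infty}\le\norm w_X$. Fix $\xi\in\Gamma$, put
$V=\mathbf 1_{\{a<q(\xi)<b\}}$, and consider
\[
 N(w)=w-L_V^{-1}F_\delta(w,\zeta),\qquad
 \norm{w-q(\xi)}_X\le r\delta,\quad|\zeta-\xi|<c\delta .
\]
Let $\theta=\exp(-\dist(q(\xi),\{a,b\})/\delta)$. By \eqref{eq:strict},
$\norm\theta_{L^1}\to0$ uniformly in $\xi$ as $\delta\to0$. The derivative
$\Pi_\delta'(s)$ is the integral of $\Psi$ from $(s-b)/\delta$ to
$(s-a)/\delta$. Since $|w-q(\xi)|\le\delta$, it follows that
$|\Pi'_\delta(w)-V|\le C\theta$. Hence
\[
 \norm{N'(w)}\le C(\delta+\norm\theta_{L^1})\le\tfrac12,\qquad
 \norm{N(q(\xi))-q(\xi)}_X\le C(\eta_\delta(\xi)+|\zeta-\xi|),
\]
for small $\delta$. Also $\eta_\delta(\xi)\le C\delta\norm\theta_{L^1}$ by
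\eqref{eq:defect}. Choose $c$ and $\delta_0$ so that the second bound is at
most $r\delta/4$, and so that $\norm{q(\xi)-q(\xi')}_X\le r\delta/2$ whenever
$|\xi-\xi'|\le2c\delta$.

Then $N$ has a unique fixed point $q_\delta(\zeta)$ in the ball, and it lies
within $r\delta/2$ of $q(\xi)$. It is holomorphic in $\zeta$ as the uniform
limit of the iterates. It also lies in the ball belonging to any other centre
$\xi'$ with $|\zeta-\xi'|<c\delta$, so it does not depend on the centre. Taking
$\zeta=\xi$ gives reality and the estimate.
\end{proof}

\subsection{The convergence rate}

\begin{theorem}\label{thm:upper}
Let $K<\infty$. For almost every target there is $C$ such that
\[
 \Err_P\le CP^{-(d+3)/2}(\log P)^{9/2}
\]
for all $P\ge2$ and all admissible $Q$. For every target at which all parameters
are regular, $\Err_P\le CP^{-7/2}(\log P)^{7/2}$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:consistency}, the series
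$\sum_{k\ge1}k^{-3}2^{k(d+3)}\int(\eta^*_{2^{-k}})^2d\rho$ has finite expectation
on each $B_R$. So almost every target satisfies \eqref{eq:strict} and
\begin{equation}\label{eq:as}
 \norm{\eta_\delta^*}_{L^2_\rho}\le C\delta^{(d+3)/2}|\log\delta|^{3/2}
 \qquad\text{for all dyadic }\delta .
\end{equation}
Lemma~\ref{lem:cea} with $\tilde q=0$ shows that $\Err_P$ is bounded, so we may
take $P$ large. The domain of $q_\delta$ contains a Bernstein polyellipse with
parameter $1+c'\delta$. Its Chebyshev coefficients are therefore
$O((1+c'\delta)^{-|\nu|})$, and the truncation $\tilde q$ at total degree $P-2$
satisfies
\[
 \sup_\Gamma\norm{q_\delta-\tilde q}_X\le C\delta^{-K}e^{-c''\delta P}.
\]
We choose a dyadic $\delta$ between $M(\log P)/P$ and twice this number, with
$M$ so large that the right side is $O(P^{-4})$. Lemmas~\ref{lem:cea}
and~\ref{lem:holo} give
\begin{equation}\label{eq:pre}
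 \Err_P\le CP^{-4}+C\norm{\eta_\delta}_{L^2_{\rho+Q}} .
\end{equation}

To remove $Q$, divide $\Gamma$ into $P^K$ congruent cubes, and let $B$ be one of
them, with centre $\xi^B$. Let $m$ be the largest odd integer not exceeding
$P/K$, and let $T_m$ be the Chebyshev polynomial. The polynomial
\[
 \phi_B(\xi)=\prod_{j=1}^K\frac{T_m(s_j)}{ms_j},\qquad s_j=\frac{\xi_j-\xi_j^B}2,
\]
belongs to $\Pol_P$. Since $|T_m(s)|=|\sin(m\arcsin s)|$, we have
$|\phi_B|\ge(2/\pi)^K$ on $B$ and $\int\phi_B^2\,d\rho\le CP^{-K}$. Positivity
and exactness of $Q$ imply $Q(B)\le C\rho(B)$. As $B$ has diameter at most
$\delta$, we obtain
$\norm{\eta_\delta}_{L^2_Q}\le C\norm{\eta^*_\delta}_{L^2_\rho}$. Now
\eqref{eq:as} and \eqref{eq:pre} prove the first assertion.

If all parameters are regular, then \eqref{eq:strict} holds, and we insert the
second bound of Lemma~\ref{lem:consistency} into \eqref{eq:pre}.
\end{proof}

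\section{Topological changes and sharpness of the rate}\label{sec:sharp}

Write $e_P(f)=\norm{f-\pi_Pf}_{\rho,L^2}$, so that
$\Err_P\ge e_P(y)$ and $C\Err_P\ge e_P(p)$. We use the interior Nikolskii and
Bernstein inequalities: if $I'\Subset I$ are intervals and $r$ is a polynomial
of degree $P$ with values in a Hilbert space, then
\begin{equation}\label{eq:nikolskii}
 \norm{r^{(m)}}_{L^\infty(I')}\le CP^{m+1/2}\norm r_{L^2(I)} .
\end{equation}
By dyadic summation, an $L^2(I)$ approximation error $O(P^{-s})$ along $P=2^k$
implies local $C^{s-1/2}$ regularity, provided $s-\frac12$ is positive and not
an integer.

\begin{theorem}\label{thm:sharp}
Let $K<\infty$. For almost every target the following holds. Suppose that
there are two regular parameters at which the sets $\{q>b\}$, or the sets
$\{q<a\}$, are not homeomorphic. Then neither $e_P(y)$ nor $e_P(p)$ is
$O(P^{-s})$ for any $s>(d+3)/2$.
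\end{theorem}

\begin{proof}
The operator $S$ is holomorphic near $\Gamma$, so polynomials approximate it
with exponential accuracy. Since $p=S(y_d-y)$, an algebraic rate for $y$ implies
the same rate for $p$. Suppose then that $e_P(q)=O(P^{-s})$, where we may assume
$(d+3)/2<s<7/2$. Put $\alpha=1+d/2$.

\emph{Step 1: a nondegenerate event on a segment.}
Consider the segments $\{z+te:0\le t\le1\}\subset\Gamma$ with $e\in\mathbb Q^K$,
and the maps
\[
 \Phi(x,t)=(q-\ell,\nabla q)(x,z+te),\qquad\ell\in\{a,b\}.
\]
By Lemma~\ref{lem:density} and Fubini's theorem, almost every target has the
following property: for all $e$ and almost every $z$, these maps satisfy
\eqref{eq:occupation}, with $m=d+1$, on compact subsets of $D\times(0,1)$.

The hypothesis provides $e$ and an open set of points $z$ for which the
endpoints are regular and have different active-set topologies. Each of these
segments contains an irregular parameter. Fix $s'\in((d+3)/2,s)$. By Fubini's
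theorem, $q-\pi_{2^k}q$ is $O(2^{-ks'})$ in $L^2$ on almost every one of them.
Choose a segment with all these properties, and shift $t$ so that
$\Phi(x_0,0)=0$. Since $\alpha<s'-\frac12<3$, inequality \eqref{eq:nikolskii}
gives
\begin{equation}\label{eq:taylor}
 q(t)=q_0+tq_1+t^2q_2+o(|t|^\alpha)\qquad\text{in }L^2(D).
\end{equation}
By Lemma~\ref{lem:reg}(a), the difference quotients in $t$ are bounded in
$C^{3,3/4}_{\rm loc}$. Hence $q_1$ belongs to this space, and they converge to
it in $C^3_{\rm loc}$. So $\Phi$ is differentiable at $(x_0,0)$, with Jacobian
determinant $\pm q_1(x_0)\det D^2q_0(x_0)$. This is nonzero by the proof of
Lemma~\ref{lem:zeros}. Reversing $t$ if necessary, we assume $q_1(x_0)>0$.

\emph{Step 2: a scalar function.}
Take a smooth $\varphi\ge0$ with $\varphi(x_0)=1$ and small support, and put
\[
 W(t)=\int\varphi\,(q(t)-\ell)_+,\qquad W_1(t)=\int\varphi\,(q_0+tq_1-\ell)_+ .
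\]
On the support of $\varphi$ and for small $t$, the function $(q-\ell)_+$ equals
$q-u$ if $\ell=b$, and $u-a$ if $\ell=a$. Moreover,
$(u,\varphi)=(y_d,A\varphi)-\gamma(q,A^2\varphi)$, and $A$ is affine in $t$. By
\eqref{eq:taylor}, $W$ is a quadratic polynomial up to $o(|t|^\alpha)$.

The same is true of $W_1$. Indeed,
\[
 W(t)-W_1(t)=\int\varphi V_t\,(q(t)-q_0-tq_1),\qquad0\le V_t\le1,
\]
where $V_t=\mathbf 1_{\{q_0>\ell\}}$ outside
$Z_t=\{x\in\operatorname{supp}\varphi:|q_0-\ell|\le C|t|\}$. As $x_0$ is a
nondegenerate critical point, $|Z_t|=o(1)$ for $d=2$ and $|Z_t|=O(|t|)$ for
$d=3$. Thus
$\int_{Z_t}|q_2|\le|Z_t|^{1/2}\norm{q_2}_{L^2(Z_t)}=o(|t|^{\alpha-2})$, and
$W-W_1$ is a multiple of $t^2$ up to $o(|t|^\alpha)$.

\emph{Step 3: the singularity.}
Let $f=(q_0-\ell)/q_1$. Then $W_1(t)=\int\varphi q_1(f+t)_+$, so
$W_1''(t)=m(-t)$, where $m$ is the density of the image of $\varphi q_1\,dx$
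under $f$. The function $f\in C^{3,3/4}$ has a nondegenerate critical point at
$x_0$ with value zero. Completing squares in Taylor's formula gives Morse
coordinates $z$ of class $C^{1,3/4}$. In them the measure is $\psi(z)\,dz$, with
$\psi\ge0$ compactly supported and $\frac34$-H\"older, and $\psi(0)>0$. Up to the
sign of $f$, there are four cases as $r\to0$:
\[
\begin{array}{lll}
 d=2,&f=|z|^2:&m(r)=\pi\psi(0)\mathbf 1_{\{r>0\}}+o(1),\\[2pt]
 d=2,&f=z_1z_2:&m(r)=\int\psi(z_1,r/z_1)\,|z_1|^{-1}dz_1\to\infty,\\[2pt]
 d=3,&f=|z|^2:&m(r)=2\pi\psi(0)\,r_+^{1/2}+o(|r|^{1/2}),\\[2pt]
 d=3,&f=z_1^2+z_2^2-z_3^2:&m(r)=m(0)-2\pi\psi(0)(-r)_+^{1/2}+O(|r|^{3/4}).
\end{array}
\]
The first and third follow by polar coordinates. For the last, let $\bar\psi$ be
the angular mean of $\psi$ in $(z_1,z_2)$. Then
\[
 m(r)=\pi\int_{z_3^2+r>0}\bar\psi\bigl((z_3^2+r)^{1/2},z_3\bigr)\,dz_3,
\]
and we use $|(z_3^2+r)^{1/2}-|z_3||\le|r|/|z_3|$. Integrating twice shows in each
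case that $W_1$ is not a quadratic polynomial up to $o(|t|^\alpha)$. This
contradicts Step~2.
\end{proof}

\begin{remark}\label{rem:onset}
For almost every target, the hypothesis holds if the unconstrained optimal
control lies strictly within the bounds for one parameter and violates them for
another. This is an open condition on $y_d$. For example, let $a<0<b$ and let
$\kappa$ depend on $\xi$ but not on $x$. If $y_d$ is a Dirichlet eigenfunction of
$-\Delta$ with eigenvalue $\lambda$, the unconstrained control is
$\kappa\lambda(1+\gamma\kappa^2\lambda^2)^{-1}y_d$. The condition then holds
for all targets that are $L^2$-close to a suitable multiple of it. For $K=1$,
the proof needs only one irregular parameter in $(-1,1)$, so the two rates of
Theorem~\ref{thm:upper} describe all generic cases.
\end{remark}

\begin{remark}
Some targets must be excluded from Theorem~\ref{thm:upper}. Let $D$ be smooth,
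$a<0<b$ and $\kappa=1+\xi_1/2$. Take $q_0\in C_c^\infty(D)$ with $a<q_0\le b$ and
$q_0=b$ on a ball, and set $y_d=\gamma A_0q_0+A_0^{-1}q_0$, so that $q(0)=q_0$.
An order above $3/2$ would make $q$ differentiable at $\xi_1=0$ in $L^2$, and
$u=Ay_d-\gamma A^2q$ differentiable as a distribution. On the ball, the
one-sided derivatives of $u=\Pi(q)$ are $\min\{\dot q,0\}$ and
$\max\{\dot q,0\}$, so $\dot q=\dot u=0$ there. Differentiating the equation on
the ball then gives $0=\frac12A_0y_d=b/2$, a contradiction.
\end{remark}

\section{Lower bounds for sparse expansions}\label{sec:sparse}

We now allow $K=\infty$. For a finite set $\Lambda$ of multi-indices, let
$\pi_\Lambda$ be the projection onto the corresponding tensor Legendre
polynomials, and let
\[
 \sigma_n(f)=\inf_{|\Lambda|\le n}\norm{f-\pi_\Lambda f}_{\rho,L^2}.
\]
We write $\partial_j=\partial/\partial\xi_j$ and make the following assumption,
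which holds for nonzero real-analytic modes.

\begin{assumption}\label{ass:modes}
Each $\kappa_j$, $j\ge1$, is nonzero almost everywhere in $D$.
\end{assumption}

\subsection{Motion of the switching set}

\begin{lemma}\label{lem:C11}
Near data for which the parameter is regular, $q$ is of class $C^{1,1}$ jointly
in $x\in D$ and $(\kappa,y_d)\in C^5\times Y$. With $V=\mathbf 1_{\{a<q<b\}}$,
\begin{equation}\label{eq:derivative}
 \langle L_V\partial_jq,\varphi\rangle=(y,A_j\varphi)-\gamma(A_jq,A\varphi),
 \qquad\varphi\in X.
\end{equation}
\end{lemma}

\begin{proof}
For nearby data, $|\{\dist(q,\{a,b\})\le t\}|\le Ct$. Two such solutions satisfy
\[
 \norm{V'-V}_{L^1}\le C\norm{q'-q}_X,\qquad
 \norm{\Pi(q')-\Pi(q)-V(q'-q)}_{L^1}\le C\norm{q'-q}_X^2 .
\]
Subtracting their equations \eqref{eq:F} shows that the solution map into
$X\subset L^\infty$ is differentiable with a Lipschitz derivative, and gives
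\eqref{eq:derivative}. Lemma~\ref{lem:reg}(a) supplies the bounds that involve
$x$.
\end{proof}

\begin{lemma}\label{lem:moves}
Let Assumption~\ref{ass:modes} hold, and fix $\xi$. For almost every target with
$\Sigma(\xi)\ne\emptyset$, there is $x\in\Sigma(\xi)$ such that
$\partial_jq(x,\xi)\ne0$ for all $j$.
\end{lemma}

\begin{proof}
We use the following fact. If $f$ is Lipschitz on an open subset of $Y$ and
$N\subset\R$ is a Borel null set, then all directional derivatives of $f$ vanish
at almost every target in $f^{-1}(N)$. This is standard on a line. It follows
for a countable dense set of directions in $\mathcal H$ by disintegration, and
for all directions by the Lipschitz property.

Put $\mu_j=\kappa_j/\kappa$ and $\beta_j=\kappa\nabla\mu_j\in C^4$. Call $x$
\emph{good} if, for every $j$, we have $\mu_j(x)\ne0$ and either
$\beta_j(x)\ne0$ or $\beta_j=O(|\cdot-x|^4)$. Almost every point is good, since
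the gradient of a $C^1$ function vanishes almost everywhere on its zero set.

By Corollary~\ref{cor:generic} and separability, it suffices to consider an open
set of targets on which $\xi$ is regular and, after a rotation, a piece of
$\Sigma(\xi)$ is a graph $x_d=\Theta(x';y_d)$. Fix $x'$ such that almost every
point of $D$ above $x'$ is good, and put $x(y_d)=(x',\Theta(x';y_d))$. By
\eqref{eq:expanding} for a point evaluation, $\Theta(x';\cdot)$ has a nonzero
directional derivative at every target. Hence $x(y_d)$ is almost surely good.
The function $f_j(y_d)=\partial_jq(x(y_d),\xi;y_d)$ is Lipschitz by
Lemma~\ref{lem:C11}. It remains to find a nonzero directional derivative of
$f_j$ when $x=x(y_d)$ is good. We drop the index from $\mu_j$ and $\beta_j$, so
that $A_j=\mu A-\beta\cdot\nabla$.

Let $G\in X$ solve $\langle L_VG,\varphi\rangle=\varphi(x)$, and put
$z=\gamma AG$. By \eqref{eq:derivative},
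\[
 f_j=(y,A_jG)-(A_jq,z).
\]
The function $z$ is the Green function of $A$ with pole $x$, minus
$S(VG)\in C^1(D)$. So $Az=-VG$ away from $x$. By the classical expansion of the
Green function at its pole~\cite{Miranda}, there is $c>0$ such that
\begin{equation}\label{eq:green}
 z(x+re)\to+\infty,\qquad r^{d-1}\nabla z(x+re)\to-ce\qquad(r\to0),
\end{equation}
uniformly in unit vectors $e$. The two perturbations below leave $V$, $x$ and
$G$ unchanged for small $t$.

Suppose first that $\beta(x)\ne0$. Let $\varphi$ be a test function supported in
$\{q\notin[a,b]\}$. The target $y_d+t\gamma A\varphi$ has the solution
$q+t\varphi$ and the same state. The corresponding derivative of $f_j$ is
$-(A_j\varphi,z)=(\beta\cdot\nabla z,\varphi)$. By \eqref{eq:green},
$\beta\cdot\nabla z$ does not vanish identically on this side of the switching
set, so the derivative is nonzero for some $\varphi$.

Suppose next that $\beta=O(|\cdot-x|^4)$. Let $\varphi$ be supported in
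$\{a<q<b\}$. The target $y_d+t(\gamma A^2\varphi+\varphi)\in Y$ has the solution
$q+tA\varphi$ and the state $y+t\varphi$. On the support of $\varphi$, we have
$A_jz=-\mu G-\beta\cdot\nabla z$. The derivative of $f_j$ is therefore
\[
 (\varphi,A_jG)-(A\varphi,A_jz)=\frac2\gamma(\mu z,\varphi)
 -(3\beta\cdot\nabla G+G\,\nabla\cdot\beta,\varphi)+(\beta\cdot\nabla z,A\varphi).
\]
Take for $\varphi$ a nonnegative bump of unit mass whose radius and distance from
$x$ are both of order $r$. The second term is bounded as $r\to0$, by integration
by parts and $G\in L^\infty$. The third is $O(r^4r^{1-d}r^{-2})=O(1)$. The first
is unbounded by \eqref{eq:green}, because $\mu(x)\ne0$.
\end{proof}

\subsection{Oscillating functions in the Legendre basis}

\begin{lemma}\label{lem:spread}
Let $U\subset(0,\pi)^k$ be a compact cube, and let $0\le\chi\le1$ be smooth and
supported in its interior. Let $\Theta\in C^{1,1}(U)$ satisfy
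$|\partial_{\vartheta_j}\Theta|\ge c_0>0$ for all $j$, and
$\norm{D^2\Theta-\mathsf H}\le\frac12\norm{\mathsf H^{-1}}^{-1}$ almost everywhere
for a constant invertible matrix $\mathsf H$. For large $\omega$ there is a real
function $\Theta_\omega$ with $\omega|\Theta_\omega-\Theta|\le1$ on
$\operatorname{supp}\chi$ such that all coefficients of
\[
 \phi_\omega(\cos\vartheta_1,\dots,\cos\vartheta_k)
 =\chi(\vartheta)e^{i\omega\Theta_\omega(\vartheta)}
\]
in the orthonormal Legendre basis are bounded by $C\omega^{-k/2}$. The constants
depend only on $U$, $\chi$, $c_0$, $\mathsf H$ and $\norm\Theta_{C^{1,1}}$.
\end{lemma}

\begin{proof}
Mollify $\Theta$ with an even nonnegative kernel at scale
$\varepsilon\omega^{-1/2}$. For a small fixed $\varepsilon$, the result
$\Theta_\omega$ is within $1/\omega$ of $\Theta$ and inherits both inequalities.
Thus $\nabla\Theta_\omega$ is bi-Lipschitz. Also
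$|\partial^\alpha\Theta_\omega|\le C_\alpha\omega^{|\alpha|/2-1}$ for
$|\alpha|\ge2$.

Let $\mathcal L_n$ be the normalized Legendre polynomials, and put
$w_\nu=\prod_j(\sin\vartheta_j)^{1/2}\mathcal L_{\nu_j}(\cos\vartheta_j)$. These
functions are uniformly bounded, and $T_jw_\nu=(\nu_j+\frac12)^2w_\nu$ with
$T_j=-\partial_{\vartheta_j}^2-(2\sin\vartheta_j)^{-2}$
\cite[Thm.~7.3.3 and (4.24.2)]{Szego}. The coefficient of index $\nu$ is
$\int\tilde\chi e^{i\omega\Theta_\omega}w_\nu\,d\vartheta$, with a fixed smooth
$\tilde\chi$.

Take a smooth partition of unity on a grid of points $\vartheta^l$ with spacing
$\omega^{-1/2}$, and put $\lambda^l=\nabla\Theta_\omega(\vartheta^l)$. The $l$th
piece of $\tilde\chi e^{i\omega\Theta_\omega}$ is
$e^{i\omega\lambda^l\cdot\vartheta}a_l$, where $a_l$ has support of volume
$O(\omega^{-k/2})$ and $|\partial^\alpha a_l|\le C_\alpha\omega^{|\alpha|/2}$. The
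operator $T_j-(\omega\lambda_j^l)^2$ maps such a function to $\omega^{3/2}$ times
a function of the same kind. It multiplies $w_\nu$ by a number of modulus at
least $c_0\omega^2|\lambda^l_j-\lambda^*_j|$, where
$\lambda_j^*=\pm(\nu_j+\frac12)/\omega$ has the sign of
$\partial_{\vartheta_j}\Theta$. We integrate by parts $k+1$ times in a direction
that maximizes $|\lambda^l_j-\lambda^*_j|$. The piece then contributes at most
\[
 C\omega^{-k/2}\bigl(1+\omega^{1/2}|\lambda^l-\lambda^*|\bigr)^{-k-1}.
\]
The points $\omega^{1/2}\lambda^l$ are uniformly separated, so the sum over $l$
is $O(\omega^{-k/2})$.
\end{proof}

\subsection{Best $n$-term approximation}

\begin{theorem}\label{thm:sparse}
Under Assumption~\ref{ass:modes}, the following hold for almost every target.
\begin{enumerate}
\item[(a)] If $K<\infty$ and $\Sigma(\xi)\ne\emptyset$ at some vertex of
$\Gamma$, then there is $c>0$ such that, for all $n\ge1$,
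\begin{equation}\label{eq:nterm}
 \sigma_n(u)\ge cn^{-3/(2K)},\qquad\sigma_n(y)\ge cn^{-7/(2K)},\qquad
 \sigma_n(p)\ge cn^{-11/(2K)} .
\end{equation}
\item[(b)] If $K=\infty$ and, for some $\xi$, the function $q(\cdot,\xi)$ takes
values on both sides of $a$ or of $b$, then $n^r\sigma_n(f)\to\infty$ for every
$r>0$ and each $f\in\{u,y,p\}$.
\end{enumerate}
\end{theorem}

\begin{proof}
\emph{Step 1: the phase.}
Let $K<\infty$. We prove \eqref{eq:nterm} whenever there are a regular vertex
$\xi^0$ and a point $x_0\in\Sigma(\xi^0)$ with $\partial_jq(x_0,\xi^0)\ne0$ for
all $j$. By Corollary~\ref{cor:generic} and Lemma~\ref{lem:moves}, this gives
(a).

Changing the signs of the modes, we may assume $\xi^0=(1,\dots,1)$. After a
rotation, the switching set near $(x_0,\xi^0)$ is a $C^{1,1}$ graph
$x_d=\Theta(x',\xi)$ with $\partial_j\Theta(x_0',\xi^0)\ne0$. In the variables
$\xi_j=\cos\vartheta_j$,
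\[
 \partial_{\vartheta_j}\Theta=-\sin\vartheta_j\,\partial_j\Theta,\qquad
 D_\vartheta^2\Theta=-\operatorname{diag}\bigl(\partial_j\Theta(x_0',\xi^0)\bigr)
 +O(|\vartheta|^2+|x'-x_0'|).
\]
So Lemma~\ref{lem:spread} applies on $U=[\tau,2\tau]^K$ for small $\tau$,
uniformly for $x'$ in a small ball $B'$. We take $\chi\not\equiv0$.

\emph{Step 2: the control.}
Let $\chi_1\in C_c^\infty(D)$ have small support and equal one near $x_0$; the
ball $B'$ and $\tau$ are chosen after $\chi_1$. Put $v=\chi_1u$. The functions
$(q-a)_+$ and $(q-b)_+$ are locally Lipschitz and semiconvex. Hence $\nabla v$ is
bounded in $L^\infty\cap BV$, uniformly in $\xi\in\Gamma$. This gives
$\norm{\nabla v(\cdot+h)-\nabla v}^2\le C|h|$, and therefore the Fourier transform
satisfies
\begin{equation}\label{eq:tail}
 \int_{|\zeta|\ge\Omega}|\hat v(\zeta,\xi)|^2d\zeta\le C\Omega^{-3}
 \qquad(\Omega\ge1).
\end{equation}
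Let $v_\omega(x',\xi)=\int v\,e^{-i\omega x_d}dx_d$. For $x'\in B'$ and
$\vartheta\in U$, the function $v$ is piecewise $C^3$ in $x_d$, with a single
kink at $x_d=\Theta$. Three integrations by parts give
\[
 v_\omega=\pm\,\omega^{-2}\,|\partial_{x_d}q(x',\Theta,\xi)|\,e^{-i\omega\Theta}
 +O(\omega^{-3}),
\]
with a fixed sign. Since $\omega|\Theta_\omega-\Theta|\le1<\pi/2$, we have
$|\int v_\omega\phi_\omega\,d\rho|\ge c\omega^{-2}$ for large $\omega$. If
$|\Lambda|\le n$, Lemma~\ref{lem:spread} and the Cauchy--Schwarz inequality yield
\[
 c\omega^{-2}\le\norm{(I-\pi_\Lambda)v_\omega}_{L^2_\rho}
 +Cn^{1/2}\omega^{-K/2}\norm{v_\omega}_{L^2_\rho}.
\]
We square this inequality and integrate over $x'\in B'$ and
$\Omega\le\omega\le2\Omega$. Plancherel's theorem and \eqref{eq:tail} give
\[
 c\,\Omega^{-3}\le\norm{(I-\pi_\Lambda)v}_{\rho,L^2}^2+Cn\Omega^{-K-3}.
\]
Taking $\Omega=C_1n^{1/K}$ with $C_1$ large proves
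$\norm{(I-\pi_\Lambda)v}_{\rho,L^2}\ge c\,\Omega^{-3/2}$, and hence the bound
for $u$.

\emph{Step 3: the state and the adjoint.}
By \eqref{eq:tail}, the frequencies above a large fixed multiple of $\Omega$
account for at most half of this lower bound. Thus, for $m\in\{2,4\}$,
\begin{equation}\label{eq:negative}
 \norm{(I-\pi_\Lambda)v}_{\rho,H^{-m}(\R^d)}\ge cn^{-(3/2+m)/K}.
\end{equation}
By the three-term recurrence, $A$ multiplies the number of Legendre terms by at
most $2K+1$. If $\tilde y$ and $\tilde p$ have $n$ terms, then
$\chi_1A\tilde y$ and $\chi_1(Ay_d-A^2\tilde p)$ have $O(n)$ terms. Since
$u=Ay=Ay_d-A^2p$, they differ from $v$ by at most
$C\norm{y-\tilde y}_{\rho,L^2}$ in $L^2_\rho(H^{-2})$ and
$C\norm{p-\tilde p}_{\rho,L^2}$ in $L^2_\rho(H^{-4})$, respectively. So
\eqref{eq:negative} gives the other two bounds.

\emph{Step 4: infinitely many parameters.}
The hypothesis of (b) is open in the product topology. It thus holds at some
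point $\xi^0$ with rational coordinates, all but finitely many of which equal
one. There are countably many such points. For almost every target, $\xi^0$ is
therefore regular, and Lemma~\ref{lem:moves} gives $x_0\in\Sigma(\xi^0)$ with
$\partial_jq(x_0,\xi^0)\ne0$ for all $j$.

Let $k$ be arbitrary. Select $k$ coordinates in which $\xi^0$ equals one, and
freeze the remaining coordinates $\xi''$. By Lemma~\ref{lem:C11}, the hypotheses
of Step~1 hold for the resulting $k$-parameter problem for all $\xi''$ in a
neighbourhood of the corresponding part of $\xi^0$. This neighbourhood has
positive measure. For such $\xi''$, Steps 1--3 give
\[
 c(\xi''):=\inf_{n\ge1}n^{11/(2k)}\sigma_n(f(\cdot,\xi''))>0 .
\]
The function $c$ is measurable. An $n$-term expansion still has at most $n$ terms
after $\xi''$ is frozen, so
$\sigma_n(f)^2\ge n^{-11/k}\int c(\xi'')^2\,d\rho$. Since $k$ is arbitrary, (b)
follows.
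\end{proof}

By Stechkin's inequality, (b) implies that the norms of the Legendre
coefficients of $u$, $y$ and $p$ belong to no $\ell^s$ with $s<2$. If the
hypothesis of (b) fails, then $q$ always stays in the closure of the component
of $\R\setminus\{a,b\}$ that contains its boundary value $0$. In that case
$u\equiv q$, $u\equiv a$ or $u\equiv b$, and \eqref{eq:kkt} is linear. This is the
alternative announced in Section~\ref{sec:intro}. Under the hypothesis of (a),
$\dim\Pol_P\le(P+1)^K$ gives $e_P(u)\ge cP^{-3/2}$, so recovering the control by
projection gains at least $d/2$ orders over expanding it.

\begin{corollary}\label{cor:regular}
Let $K<\infty$, and let Assumption~\ref{ass:modes} hold. For almost every target
at which all parameters are regular and some $\Sigma(\xi)$ is nonempty,
\[
 cP^{-7/2}\le\Err_P\le CP^{-7/2}(\log P)^{7/2}.
\]
\end{corollary}

\begin{proof}
The parameters with $\Sigma(\xi)\ne\emptyset$ form a closed set, which is also
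open by regularity. It therefore contains the vertices. The lower bound follows
from $\Err_P\ge e_P(y)$ and \eqref{eq:nterm}, and the upper bound is in
Theorem~\ref{thm:upper}.
\end{proof}

\section{Conclusions}\label{sec:conclusion}

For almost every smooth target, the dual stochastic Galerkin method for
box-constrained control converges with order $5/2$ in two dimensions and order
$3$ in three, up to logarithms. These orders are exact when the active set
changes its topology, and the exact order is $7/2$ when the switching is always
transversal. The constraints also change the nature of high-dimensional
approximation. Once the control switches, no decay of globally supported modes
restores the dimension-independent rates of the unconstrained theory.

Several questions remain open. We have not analyzed the spatial discretization,
discontinuous targets or the dependence on $\gamma$, and we do not claim that the
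logarithmic factors are optimal. For $K\ge2$, we have not shown that an irregular
parameter almost surely forces a topological change; without such a change, the
exponent $(d+3)/2$ is proved only as a lower bound on the order of convergence.
Finally, Theorem~\ref{thm:sparse} concerns polynomial approximation of the
solution fields. It does not exclude faster methods for their statistics, or
expansions in coordinates that follow the switching set.

\begin{thebibliography}{99}
\small
\bibitem{AGM} B. Adcock, M. Griebel, and G. Maier, \emph{The sample complexity of
learning Lipschitz operators with respect to Gaussian measures},
arXiv:2410.23440.
\bibitem{AAL} D. Armentano, J.-M. Aza\"is, and J. R. Le\'on, \emph{On a general
Kac--Rice formula for the measure of a level set}, arXiv:2304.07424.
\bibitem{BTZ} I. Babu\v{s}ka, R. Tempone, and G. E. Zouraris, \emph{Galerkin
finite element approximations of stochastic elliptic partial differential
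equations}, SIAM J. Numer. Anal., 42 (2004), pp.~800--825.
\bibitem{Bog} V. I. Bogachev, \emph{Gaussian Measures}, AMS, 1998.
\bibitem{CDS} A. Cohen, R. DeVore, and C. Schwab, \emph{Convergence rates of best
$N$-term Galerkin approximations for a class of elliptic sPDEs}, Found. Comput.
Math., 10 (2010), pp.~615--646.
\bibitem{FK} R. Forster and R. Kornhuber, \emph{A polynomial chaos approach to
stochastic variational inequalities}, J. Numer. Math., 18 (2010), pp.~235--255.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential
Equations of Second Order}, Springer, 2001.
\bibitem{GKS} M. Griebel, F. Y. Kuo, and I. H. Sloan, \emph{The smoothing effect
of integration in $\R^d$ and the ANOVA decomposition}, Math. Comp., 82 (2013),
pp.~383--400.
\bibitem{Hinze} M. Hinze, \emph{A variational discretization concept in control
constrained optimization: the linear-quadratic case}, Comput. Optim. Appl., 30
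(2005), pp.~45--61.
\bibitem{Kahane} J.-P. Kahane, \emph{S\'eries de Fourier absolument
convergentes}, Springer, 1970.
\bibitem{KTW} H.-O. Kreiss, V. Thom\'ee, and O. Widlund, \emph{Smoothing of
initial data and rates of convergence for parabolic difference equations},
Comm. Pure Appl. Math., 23 (1970), pp.~241--259.
\bibitem{KS} A. Kunoth and C. Schwab, \emph{Analytic regularity and GPC
approximation for control problems constrained by linear parametric elliptic and
parabolic PDEs}, SIAM J. Control Optim., 51 (2013), pp.~2442--2471.
\bibitem{LOW} Z. Li, A. Onwunta, and H. Wang, \emph{A preconditioned semismooth
Newton method for box-constrained elliptic optimal control problems with random
coefficients}, arXiv:2611.00246.
\bibitem{Miranda} C. Miranda, \emph{Partial Differential Equations of Elliptic
Type}, 2nd ed., Springer, 1970.
\bibitem{Shen} W. Shen, T. Sun, B. Gong, and W. Liu, \emph{Stochastic Galerkin
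method for constrained optimal control problem governed by an elliptic
integro-differential PDE with random coefficients}, Int. J. Numer. Anal. Model.,
12 (2015), pp.~593--616.
\bibitem{Sun} T. Sun, W. Shen, B. Gong, and W. Liu, \emph{A priori error estimate
of stochastic Galerkin method for optimal control problem governed by stochastic
elliptic PDE with constrained control}, J. Sci. Comput., 67 (2016),
pp.~405--431.
\bibitem{Szego} G. Szeg\H{o}, \emph{Orthogonal Polynomials}, 4th ed., AMS, 1975.
\bibitem{vH} L. van Hove, \emph{The occurrence of singularities in the elastic
frequency distribution of a crystal}, Phys. Rev., 89 (1953), pp.~1189--1193.
\bibitem{WY} M. Winkler and H. Y\"ucel, \emph{A stochastic Galerkin method for
optimal Dirichlet boundary control problems with uncertain data}, preprint, 2025.
\bibitem{ZWH} C. Zhu, F. Wang, and W. Han, \emph{Numerical analysis of stochastic
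elliptic variational inequalities of the first kind}, arXiv:2604.25111.
\end{thebibliography}

\end{document}
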